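# A Short Derivation of Disjunctive Cuts for Six Combinatorial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford (2001) showed that well-known inequalities for the *clique partitioning*, *max-cut*, *acyclic subdigraph*, *linear ordering*, *asymmetric travelling salesman* and *set covering* problems follow from elementary disjunctions. He deduced that each of these families lies in a class of valid inequalities which can be separated in polynomial time.

A simpler, self-contained proof is given here. For the first four problems, the derivations rest on one inequality for real numbers. The separation results need only explicit linear programs, with no separation oracles and no exchange argument on shortest paths. The proof also shows that every Möbius ladder inequality of the kind considered by Letchford, facet-inducing or not, follows from a disjunction on a single variable of the linear ordering problem.

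**Keywords:** integer programming, disjunctive cuts, separation, max-cut problem, linear ordering problem

## 1. Introduction

Cutting planes for a combinatorial problem may come from a study of its polytope, or from a general method such as the *disjunctive* method of Balas (1979). The main result of Letchford (2001) is that these two sources overlap considerably. It consists of his Theorems 1–9 and Corollaries 1–5, and can be summarized as follows. (Definitions and parameter ranges are given in Sections 2 and 3.)

**Main Theorem.** *Each family in the table consists of disjunctive cuts of the stated kind for the standard linear relaxation. Each is contained in a class of valid inequalities which can be separated in polynomial time.*

| Problem | Inequalities | Kind of cut |
|---|---|---|
| Clique partitioning | 2-chorded odd cycle, odd wheel | simple |
| Max-cut | odd bicycle wheel, $(2p+1,2)$-circulant ($p$ even) | simple |
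| Acyclic subdigraph | Möbius ladder | split |
| Linear ordering | non-redundant Möbius ladder | simple |
| Asymmetric travelling salesman | $D_k^+$, $D_k^-$ | multiple-choice |
| Set covering | generalized cycle | from the disjunction of one row |

Later work has given faster separation algorithms for the max-cut families (Letchford and Sørensen, 2014; Kaparis and Letchford, 2018) and generalizations of the Möbius ladders (Fiorini, 2006). We know of no later proof of the whole theorem, so we compare ours with the original. There are three simplifications.

First, the original proof checks two lists of constraints for each family built on an odd cycle, one list for each term of the disjunction. We use one numerical lemma which covers both terms at once. Every such family except the circulants then follows by substitution. For the circulants, whose derivation was omitted in the original, a short count is also needed.

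Second, the most delicate part of the original concerns Möbius ladders. For acyclic subdigraphs, it enlarges the family, chooses disjunctions by shortest path computations, and sketches an exchange argument to justify that choice. For linear orderings, it quotes a result on the structure of facet-inducing ladders. We replace both arguments by one observation: it is enough to ask which end of a shared dipath comes first in a linear order.

Third, the original deals with exponentially large relaxations through the equivalence of separation and optimization. Here every separation problem is reduced to explicit linear programs of polynomial size. The only results we quote are linear programming duality and the polynomial solvability of linear programs.

Section 2 contains the definitions and the general tools. Section 3 treats the six problems. Section 4 recovers Letchford's further result on conflict graphs, and Section 5 discusses the scope of the proof.

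## 2. Notation and definitions

For each problem, $P$ denotes a linear relaxation and $P_I$ the convex hull of its integer points. We write $x(F)$ for $\sum_{e\in F}x_e$.

A *disjunction* is a list of linear systems, called its *terms*, such that every integer point of $P$ satisfies at least one of them. An inequality is a *disjunctive cut* for this list if it holds at every point of $P$ which satisfies some term. Following Letchford (2001), we call the cut

- *simple* if the disjunction is $(x_e\le 0)\vee(x_e\ge 1)$ for a 0-1 variable $x_e$;
- *split* if it is $(\alpha x\le\beta-1)\vee(\alpha x\ge\beta)$ with $\alpha$ and $\beta$ integral;
- *multiple-choice* if it is $\bigvee_{e\in S}(x_e=1)$, where $x(S)=1$ is a constraint of $P$.

Our separation tool is the cut-generating linear program of Balas (1979) and Balas et al. (1993), with auxiliary variables allowed.

**Proposition 1.** *Let $Q^j=\{x: B^jx+C^jy\le d^j \text{ for some } y\}$, for $j=1,\dots,q$, be given by explicit rational systems. For a rational point $x^*$, one can in polynomial time find an inequality which is valid for every $Q^j$ and violated by $x^*$, or decide that there is none.*

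**Proof:** Discard the empty $Q^j$, which are detected by linear programming. By duality, $\alpha x\le\beta$ is valid for the others if and only if there are vectors $\lambda^j\ge0$ with
$$\lambda^jB^j=\alpha,\qquad \lambda^jC^j=0,\qquad \lambda^jd^j\le\beta .$$
These conditions are linear and homogeneous in $(\alpha,\beta,\lambda)$. Add the equation $\alpha x^*-\beta=1$ and solve. □

If the $Q^j$ together contain the integer points of $P$, then the inequalities separated are valid for $P_I$.

Call a polyhedron *compact* if a description as in Proposition 1 can be written down in polynomial time. Call a family of inequalities *separable* if it is contained in a class of valid inequalities which can be separated in polynomial time. Thus, when $P$ is compact, the cuts from any list of disjunctions which can be written down in polynomial time are separable.

We now come to the lemma. Whenever objects are indexed by $0,\dots,2p$, we assume $p\ge1$, read indices modulo $2p+1$, and let $\sum_i$ run over all of them.

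**Lemma 1.** *Let $a_i,b_i,c_i$ $(i=0,\dots,2p)$ be real numbers with $c_i\ge a_i+a_{i+1}$ and $c_i\ge b_i+b_{i+1}$ for all $i$. Then*
$$\sum_i c_i\ \ge\ \sum_i(a_i+b_i)+|a_0-b_0| .$$

**Proof:** Put $w_i=a_i-b_i$. Since $2\max\{s,t\}=s+t+|s-t|$, we have
$$2c_i\ge(a_i+b_i)+(a_{i+1}+b_{i+1})+|w_i+w_{i+1}| .$$
Sum over $i$, and use
$$\sum_i|w_i+w_{i+1}|\ \ge\ \Big|\sum_{i=0}^{2p}(-1)^i(w_i+w_{i+1})\Big|\ =\ 2|w_0| . \qquad\square$$

Most applications use the following special case.

**Lemma 2.** *Suppose that $z_i\ge0$ and $a_i+a_{i+1}-z_i\le1$ for $i=0,\dots,2p$. If $a_0\le0$ or $a_0\ge1$, then $\sum_i(a_i-z_i)\le p$.*

**Proof:** Lemma 1, with $b_i=\frac12$ and $c_i=1+z_i$, gives $\sum_i(a_i-z_i)\le p+\frac12-|a_0-\frac12|\le p$. □

Alternation around an odd cycle is an old device. It underlies the treatment of odd holes by Lovász and Schrijver (1991) and the lists of constraints in Letchford (2001), whose Theorem 10 is essentially Lemma 2 with $z=0$. The advantage of the two-sequence form in Lemma 1 is that it also applies directly to max-cut.

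## 3. Analysis of particular problems

The graphs and digraphs in this section are complete, with vertex set $V$. We may therefore name the distinct vertices occurring in an inequality as we please.

### 3.1. The clique partitioning problem

There is one variable for each edge, and $P$ is defined by $0\le x\le1$ and
$$x_{ij}+x_{jk}-x_{ik}\le1\qquad(i,j,k\text{ distinct}). \tag{1}$$
Take vertices $0,\dots,2p$. The *2-chorded odd cycle* inequality of Grötschel and Wakabayashi (1990), for $p\ge2$, is
$$\sum_i(x_{i,i+1}-x_{i,i+2})\le p. \tag{2}$$
With a further vertex $u$, the *odd wheel* inequality of Chopra and Rao (1993) is
$$\sum_i(x_{ui}-x_{i,i+1})\le p. \tag{3}$$

**Theorem 1.** *Inequalities (2) and (3) are simple cuts, for the variables $x_{01}$ and $x_{u0}$ respectively.*

**Proof:** In Lemma 2, take $(a_i,z_i)=(x_{i,i+1},x_{i,i+2})$ for (2), and $(a_i,z_i)=(x_{ui},x_{i,i+1})$ for (3). The hypotheses are instances of (1) and of non-negativity. □

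Since $P$ is compact, Proposition 1 gives:

**Corollary 1.** *The 2-chorded odd cycle and odd wheel inequalities are separable.*

### 3.2. The max-cut problem

Again there is one variable for each edge. Now $P$ is defined by $0\le x\le1$ and the *triangle* inequalities
$$x_{ij}\le\min\{x_{ki}+x_{kj},\ 2-x_{ki}-x_{kj}\}\qquad(i,j,k\text{ distinct}). \tag{4}$$
With the convention $x_{kk}=0$, these also hold when $k\in\{i,j\}$.

The *odd bicycle wheel* inequality (Barahona and Mahjoub, 1986), on vertices $0,\dots,2p,s,t$, is
$$\sum_i(x_{i,i+1}+x_{si}+x_{ti})+x_{st}\le4p+2. \tag{5}$$
For even $p\ge2$, the *$(2p+1,2)$-circulant* inequality (Poljak and Turzík, 1992) is
$$\sum_i(x_{i,i+1}+x_{i,i+2})\le3p. \tag{6}$$

**Theorem 2.** *Inequality (5) is a simple cut, for the variable $x_{s0}$.*

**Proof:** By (4), Lemma 1 applies with $a_i=x_{si}$, $b_i=x_{ti}$ and $c_i=2-x_{i,i+1}$. It yields (5) with $|x_{s0}-x_{t0}|$ in place of $x_{st}$. When $x_{s0}\in\{0,1\}$, inequality (4) gives $x_{st}\le|x_{s0}-x_{t0}|$. □

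Lemma 1 also yields the familiar bound of Barahona and Mahjoub (1986),
$$x(C)\le|C|-1\qquad(x\in P,\ C\text{ an odd cycle}). \tag{7}$$
Indeed, number the vertices of $C$ cyclically from $0$, and take $a_i=x_{0i}$, $b_i=1-x_{0i}$ and $c_i=2-x_{i,i+1}$. The hypotheses hold by (4), and the conclusion is $2|C|-x(C)\ge|C|+1$.

**Theorem 3.** *For even $p\ge2$, inequality (6) is a simple cut, for the variable $x_{01}$.*

**Proof:** Let $L$ be the left hand side of (6), and let $T_i$ be the triangle on $i,i+1,i+2$. Since $p$ is even, (7) applies to cycles with $p+1$ edges.

Suppose that $x_{01}=1$. The $p+1$ triangles $T_0,T_2,\dots,T_{2p}$ and the cycle $(0,1,3,\dots,2p-1)$ cover the edge $\{0,1\}$ three times and every other edge of (6) once. By (7), $L+2\le2(p+1)+p$.

Suppose that $x_{01}=0$. Then $x_{2p,1}\le x_{2p,0}$ by (4). So $L$ does not decrease if we delete the term $x_{01}$ and replace $x_{2p,1}$ by a second copy of $x_{2p,0}$. The resulting edges split into the $p$ triangles $T_1,T_3,\dots,T_{2p-1}$ and the cycle $(0,2,\dots,2p)$. By (7), $L\le2p+p$. □

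Since $P$ is compact, we obtain:

**Corollary 2.** *The odd bicycle wheel and $(2p+1,2)$-circulant inequalities are separable.*

These conclusions survive *switching*, which replaces $x_e$ by $1-x_e$ on the edges of a cut. A cut meets each triangle in zero or two edges, so switching permutes the constraints of $P$. It also preserves each simple disjunction.

### 3.3. The acyclic subdigraph problem

Here there is one variable for each arc. Give the arc $(i,j)$ the *length* $\ell_{ij}=1-x_{ij}$. Then $P$ is defined by $0\le x\le1$ and the *dicycle* inequalities
$$\ell(C)\ge1\qquad(C\text{ a dicycle}). \tag{8}$$

We use the *Möbius ladders* of Grötschel et al. (1985a) in the form given by Letchford (2001). Such a ladder $M$ is a union of dicycles $C_0,\dots,C_{2p}$, in which $C_{i-1}$ and $C_i$ share a dipath $D_i$ and there is no other sharing of arcs. Thus $M$ is partitioned into the dipaths $D_i$ and possibly empty arc sets $Z_i$, with
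$$C_i=D_i\cup Z_i\cup D_{i+1}.$$
The associated inequality is $x(M)\le|M|-p-1$, that is,
$$\ell(M)\ge p+1. \tag{9}$$

**Theorem 4.** *Inequality (9) is a split cut, for the disjunction $(x(D_0)\le|D_0|-1)\vee(x(D_0)\ge|D_0|)$.*

**Proof:** Put $a_i=1-\ell(D_i)$ and $z_i=\ell(Z_i)\ge0$. Then $a_i+a_{i+1}-z_i=2-\ell(C_i)\le1$, and the disjunction says that $a_0\le0$ or $a_0\ge1$. Lemma 2 gives $2p+1-\ell(M)\le p$. □

Separation for this problem will follow from the next subsection.

### 3.4. The linear ordering problem

The relaxation $P_{LO}$ is obtained by adding the equations $x_{ij}+x_{ji}=1$ to the previous one. Under these equations, the inequalities (8) with $|C|=3$ read $\ell_{ik}\le\ell_{ij}+\ell_{jk}$. By induction, they imply
$$\ell_{uv}\le\ell(D)\qquad(D\text{ a dipath from }u\text{ to }v). \tag{10}$$
Adding $\ell_{vu}$ to both sides recovers all of (8). So only dicycles with three arcs are needed, and $P_{LO}$ is compact, as is well known (Grötschel et al., 1985b).

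**Theorem 5.** *Every Möbius ladder inequality (9) is a simple cut for $P_{LO}$. If $D_0$ runs from $u$ to $v$, the variable $x_{uv}$ can be used.*

**Proof:** Take $a_i$ and $z_i$ as in Theorem 4, but change $a_0$ to $1-\ell_{uv}=x_{uv}$. Replacing $D_0$ by the arc $(u,v)$ turns each of $C_0$ and $C_{2p}$ into a dicycle, so $a_i+a_{i+1}-z_i\le1$ still holds for all $i$. By (10), $a_0$ has not decreased. Hence, when $x_{uv}\in\{0,1\}$, Lemma 2 gives
$$2p+1-\ell(M)\le\sum_i(a_i-z_i)\le p. \qquad\square$$

The arc $(u,v)$ need not belong to the ladder. This freedom is what allows one disjunction to serve for all dipaths from $u$ to $v$.

**Corollary 3.** *The Möbius ladder inequalities (9) are separable, both for the linear ordering problem and for the acyclic subdigraph problem.*

**Proof:** The first claim follows from Theorem 5, as $P_{LO}$ is compact. For the second, apply Proposition 1, for each arc $(u,v)$, to the two compact polyhedra
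$$Q^\varepsilon=\{x:\ x\le y\text{ for some }y\in P_{LO}\text{ with }y_{uv}=\varepsilon\}\qquad(\varepsilon=0,1).$$
Every acyclic subdigraph extends to a linear order, so its incidence vector lies in $Q^0\cup Q^1$. If $D_0$ runs from $u$ to $v$, then Theorem 5 gives $x(M)\le y(M)\le|M|-p-1$ on both polyhedra. □

The passage between acyclic subdigraphs and linear orders is standard; see Grötschel et al. (1985a, 1985b) and, for the relaxations, Newman and Vempala (2001).

### 3.5. The asymmetric travelling salesman problem

Let $A(S)$ be the set of arcs with both ends in $S$. The relaxation $P$ consists of the vectors $x\ge0$ with
$$\sum_{j\ne i}x_{ij}=\sum_{j\ne i}x_{ji}=1\qquad(i\in V), \tag{11}$$
$$x(A(S))\le|S|-1\qquad(\emptyset\ne S\subsetneq V). \tag{12}$$
(The cases $|S|=1$ and $|S|=|V|-1$ of (12) are redundant and are often omitted.)

For $3\le k<|V|$, the $D_k^+$ inequality on vertices $1,\dots,k$ (see Grötschel and Padberg, 1985) is
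$$\sum_{i=1}^{k-1}x_{i,i+1}+x_{k1}+2\sum_{j=3}^kx_{1j}+\sum_{3\le j<i\le k}x_{ij}\le k-1. \tag{13}$$
The condition $k<|V|$ is needed for validity, since otherwise the tour $(1,\dots,k)$ violates (13). The $D_k^-$ inequality is obtained by reversing all arcs and renaming $i$ as $k+2-i$ for $2\le i\le k$.

**Theorem 6.** *For $3\le k<|V|$, the $D_k^+$ and $D_k^-$ inequalities are multiple-choice cuts, for the out-degree and in-degree equations of vertex 1 respectively.*

**Proof:** Arc reversal preserves $P$, so we need only consider (13). Let $x\in P$ have $x_{1s}=1$, and delete from (13) all other arcs leaving vertex 1, since they have value zero. Put $t=s$ if $s\in\{3,\dots,k\}$, and $t=2$ otherwise. Let $H=\{j:3\le j\le t\}$ and $S=\{1,t,t+1,\dots,k\}$.

Every remaining arc has its head in $H$ or lies in $A(S)$. Indeed, an arc with head $j>t$ has tail at least $j-1$, the arc $(k,1)$ lies in $A(S)$, and $(1,2)$ can remain only if $t=2$. The only arc which can remain with coefficient 2 is $(1,t)$ with $t\ge3$, and it has both properties. By (11) and (12), the left hand side is therefore at most $|H|+|S|-1=k-1$. □

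This count uses the same constraints as Letchford's sketch, with his two cases merged. To avoid a separation oracle for (12), we use flows in the manner of Wong (1980).

**Corollary 4.** *The $D_k^+$ and $D_k^-$ inequalities are separable.*

**Proof:** Let $Q$ consist of the vectors $x\ge0$ which satisfy (11) and, regarded as capacities, admit a unit flow from $i$ to $j$ for each ordered pair $i\ne j$. With separate flow variables for each pair, $Q$ is compact, and it contains every tour.

If $x\in Q$ and $\emptyset\ne S\subsetneq V$, the arcs leaving $S$ have total value at least 1. Together with (11) this gives (12), so $Q\subseteq P$. Theorem 6 therefore holds with $Q$ in place of $P$. Apply Proposition 1 to the $2|V|$ degree disjunctions on $Q$. □

### 3.6. The set covering problem

Given sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, called *rows*, let $P=\{x\in[0,1]^n:x(S_r)\ge1\text{ for all }r\}$.

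Let $p>q\ge2$ be integers, with $p$ not divisible by $q$. Let $N_0,\dots,N_{p-1}$ be non-empty, possibly overlapping subsets of $\{1,\dots,n\}$, indexed modulo $p$. Suppose that, for each $k$, the union $N_k\cup\dots\cup N_{k+q-1}$ contains a row $S_{r_k}$. The *generalized cycle* inequality is
$$\sum_{k=0}^{p-1}x(N_k)\ge\lceil p/q\rceil . \tag{14}$$
Letchford's argument for this family is already very short, and we keep it.

**Theorem 7.** *Inequality (14) is a disjunctive cut for $\bigvee_{j\in S_{r_0}}(x_j\ge1)$.*

**Proof:** Each term forces $x(N_t)\ge1$ for some $t$. The other $p-1$ indices contain $\lfloor(p-1)/q\rfloor$ disjoint runs of $q$ consecutive indices. The sets in each run cover a row, and so contribute at least 1 to the sum. The total is at least $1+\lfloor(p-1)/q\rfloor=\lceil p/q\rceil$. □

Since $P$ is compact and there is one disjunction for each row, we obtain:

**Corollary 5.** *The generalized cycle inequalities are separable.*

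This completes the proof of the Main Theorem.

## 4. Other separation techniques

Several of the families above can also be separated by the methods of Caprara and Fischetti (1996), Müller and Schulz (1996) or Borndörfer and Weismantel (2000). Letchford's Theorem 10 and Corollary 6 relate the last of these to disjunctions. Both follow at once from Section 2.

In a *conflict graph*, each vertex $i$ carries an integer vector $\alpha^i$ and an integer $r_i$. Each edge $\{i,j\}$ represents a valid *primitive* inequality $(\alpha^i+\alpha^j)x\le r_i+r_j-1$. A cycle with vertices $0,\dots,2p$ gives the *aggregated odd cycle* inequality
$$\sum_i\alpha^ix\le\sum_ir_i-p-1. \tag{15}$$

**Theorem 8.** *Inequality (15) follows from the primitive inequalities and the disjunction $(\alpha^0x\le r_0-1)\vee(\alpha^0x\ge r_0)$.*

**Proof:** Apply Lemma 2 with $a_i=\alpha^ix-r_i+1$ and $z_i=0$. □

**Corollary 6.** *If the conflict graph and its data can be constructed in polynomial time, then its aggregated odd cycle inequalities are separable by means of disjunctive cuts.*

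**Proof:** Apply Proposition 1 to the system of primitive inequalities, using one disjunction for each vertex. □

## 5. Discussion and conclusions

Four of the six problems, together with the conflict graph result, have been handled by Lemma 1. The other two need only a direct count. In every case, separation uses a polynomial list of disjunctions fixed before the point $x^*$ is known. Some special structure is needed for this, since the separation of general split cuts is strongly $\mathcal{NP}$-hard (Caprara and Letchford, 2003).

The simplification concerns the proof, and we make no claim that the resulting algorithms are faster than specialized ones. As in the original, they separate classes which contain the named families. Conditions under which the inequalities induce facets are to be found in the papers cited in Section 3, and none is used here. We have not needed Letchford's general proposition on polytopes given by oracles. Nor have we treated the lifted travelling salesman and set covering inequalities, which he mentions without a precise statement.
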